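\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathbb{M}}
\newcommand{\UU}{\mathcal{U}}

\begin{document}
\title[Hierarchical problems without asymptotic regularity]{Hierarchical
Fixed Point Problems and Variational Inequalities without Asymptotic
Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H10; 47J20; 47H09; 47H25}
\keywords{Variational inequality; hierarchical fixed point; nearly
nonexpansive mapping; periodic point; strong convergence}

\begin{abstract}
We determine the asymptotic behavior of the projection method of Karahan
and \"{O}zdemir for every demicontinuous nearly nonexpansive mapping $T$
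with a fixed point in a Hilbert space. No asymptotic regularity is assumed.
The iterates satisfy $\|x_n-T^{n(n-1)/2}z\|\to0$, where $z$ solves an
averaged variational inequality on the closure of the periodic points of
$T$. Consequently, the method converges strongly for all data if and only if
every periodic point of odd period is fixed. Raising some of the exponents
by one gives convergence for every $T$. If $T$ is weakly asymptotically
regular, all conditions on the variation of the parameters can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and
convex, and let $P_C$ be the metric projection onto $C$. We write $\to$ for
strong and $\rightharpoonup$ for weak convergence. A mapping $F:C\to H$ is
$L$-Lipschitzian if $\|Fx-Fy\|\le L\|x-y\|$, nonexpansive if this holds with
$L=1$, and $\eta$-strongly monotone ($\eta>0$) if
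$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$, for all $x,y\in C$. A mapping
$T:C\to C$ is demicontinuous if $x_n\to x$ implies
$Tx_n\rightharpoonup Tx$. It is weakly asymptotically regular if
$T^{n+1}x-T^nx\rightharpoonup0$ for each $x\in C$.

Following Sahu \cite{sahu}, $T$ is nearly nonexpansive if
$\|T^nx-T^ny\|\le\|x-y\|+a_n$ for a null sequence
$\{a_n\}\subset[0,\infty)$. We shall only need the weaker inequality
\begin{equation}\label{near}
\|T^nx-T^ny\|\le(1+a_n)\|x-y\|+a_n,\quad \forall x,y\in C,\ n\ge1,
\end{equation}
again with $a_n\to0$. It also covers the asymptotically nonexpansive
mappings of Goebel and Kirk \cite{gk}.

Given a nonexpansive $S:C\to C$, the hierarchical fixed point problem asks
for $x^*\in\Fix(T)$ with $\langle(I-S)x^*,x-x^*\rangle\ge0$ on $\Fix(T)$.
The methods discussed below lead to the variational inequality
\begin{equation}\label{vi}
x^*\in\Fix(T),\qquad \langle Gx^*,x-x^*\rangle\ge0,\quad\forall x\in\Fix(T),
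\end{equation}
where $G=\mu F-\rho V+\tau(I-S)$, the mapping $V$ is Lipschitzian, $F$ is
Lipschitzian and strongly monotone, and $\tau\ge0$. For $\tau>0$ this is a
regularization of the hierarchical problem.

For nonexpansive $T$ and $\tau=0$, problem (\ref{vi}) was solved by a
projection method of Ceng, Ansari and Yao \cite{ceng} in 2011, and by a
two-step method of Wang and Xu \cite{wang} in 2013. In 2014, Karahan and
\"{O}zdemir \cite{ko} passed to demicontinuous nearly nonexpansive mappings
by means of the scheme
\begin{equation}\label{ko}
\left\{\begin{array}{l}
y_n=\beta_nSx_n+(1-\beta_n)x_n,\\
x_{n+1}=P_C\left[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T^ny_n\right],
\quad n\ge1.
\end{array}\right.
\end{equation}
Their theorem states that $x_n\to x^*$, with $\tau=0$, provided that
$\alpha_n\to0$, $\sum\alpha_n=\infty$, each of $a_n$, $\beta_n$,
$|\alpha_n-\alpha_{n-1}|$, $|\beta_n-\beta_{n-1}|$ is $o(\alpha_n)$, and
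\begin{equation}\label{ar}
\|T^nx-T^{n-1}x\|=o(\alpha_n),\quad\forall x\in C.
\end{equation}
Karahan's later extension to equilibrium problems \cite{karahan} keeps all
these conditions.

Hypotheses of the type (\ref{ar}) go back to Schu \cite{schu}. The
convergence theorems known to us for such schemes, with the plain power
$T^n$, all assume some asymptotic regularity, either of $T$ or of the
generated sequence; see for instance \cite{clu,su}. It can be avoided by
changing the scheme, for example by using Ces\`{a}ro means of the powers as
Shioji and Takahashi did \cite{st99}. Conditions on the variation of
$\{\alpha_n\}$ in Halpern's iteration were removed for averaged mappings by
Suzuki \cite{suzuki} and for strongly nonexpansive mappings by Saejung
\cite{saejung}. Nonzero limits of $\beta_n/\alpha_n$ were considered, for
nonexpansive $T$, by Cianciaruso et al.\ \cite{cian}.

\begin{remark}
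The proof in \cite{ko} applies (\ref{ar}) at the moving points $y_{n-1}$, so
it uses more than the pointwise condition. Corollary \ref{cor1} below
establishes the statement under the pointwise condition as well.
\end{remark}

In this paper we delete (\ref{ar}) and leave the scheme unchanged. Theorem
\ref{main} describes the behavior of (\ref{ko}) for every $T$. Theorem
\ref{odd} finds the exact replacement for (\ref{ar}): $T$ must have no
periodic point of odd least period greater than one. Theorem \ref{var} shows
that weak asymptotic regularity, with no rate or uniformity, makes every
variation condition unnecessary. It also shows that using $T^{n+1}$ instead
of $T^n$ at prescribed times gives convergence for every $T$. In all three
theorems $\beta_n/\alpha_n$ may have any finite limit, and there is no upper
bound on $\mu$.

The main tool, Lemma \ref{key}, is a nonlinear ergodic estimate for weights
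carried by sparse sets of times. It belongs to the line of work of Baillon
\cite{baillon} and Br\'{e}zis and Browder \cite{bb}, whose weights are
asymptotically shift invariant; ours are not. From linear ergodic theory we
borrow the separation of the rational spectrum in polynomial averages
\cite{furst}, the argument of Blum and Hanson \cite{bh}, and the weakly
stable subspace \cite{foguel}. Banach limits were used for Halpern's
iteration in \cite{st97}.

\section{Preliminaries}

We begin with two known facts. Put $e(t)=e^{2\pi\mathrm{i}t}$. Call a
bounded complex sequence $\{f_n\}$ \emph{almost null} if
$\sup_{m\ge0}|N^{-1}\sum_{n=m+1}^{m+N}f_n|\to0$ as $N\to\infty$.

\begin{lemma}\label{xu}\cite{xu}
Let $r_n\ge0$ and $r_{n+1}\le(1-t_n)r_n+t_n\delta_n$, where $t_n\in[0,1]$,
$\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $r_n\to0$.
\end{lemma}

\begin{lemma}[Weyl's theorem, uniform form \cite{lawton}]\label{weyl}
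If a real polynomial $p$ has an irrational coefficient other than its
constant term, then $\{e(p(n))\}$ is almost null.
\end{lemma}

For the rest of this section, $T:C\to C$ is demicontinuous, satisfies
(\ref{near}), and $0\in\Fix(T)$. Then the orbits starting in a bounded set
are uniformly bounded. Moreover, for each $R$ there is a nonincreasing null
sequence $\{\varepsilon_j\}_{j\ge0}$ such that
\begin{equation}\label{eps}
\|T^jx-T^jy\|^2\le\|x-y\|^2+\varepsilon_j,
\quad x,y\in C,\ \|x\|,\|y\|\le R.
\end{equation}
We write $K_q=\Fix(T^q)$ and $K=\overline{\bigcup_{q\ge1}K_q}$, and we let
$H_0$ be the closed linear span of $K$.

\begin{lemma}\label{per}
\textup{(a)} If $p\in C$ and $T^{qk}p\to p$ as $k\to\infty$, then
$p\in K_q$.

\textup{(b)} The sets $K_q$ and $K$ are closed and convex.

\textup{(c)} There is an orthogonal operator $W$ on $H_0$ which agrees with
$T$ on $K$ and maps each of $K_q$, $K$ onto itself.
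\end{lemma}

\begin{proof}
(a) For $r\ge0$ and $k,l\ge j$ we have
\[
\|T^{qk+r}p-T^{ql+r}p\|^2\le\|T^{q(k-j)}p-T^{q(l-j)}p\|^2+\varepsilon_{qj+r}.
\]
Hence $T^{qk+r}p$ converges strongly to some $p_r$. Demicontinuity gives
$p_{r+1}=Tp_r$, and $p_0=p_q=p$.

(b) If $x,y\in K_q$ and $p=tx+(1-t)y$ with $0\le t\le1$, then
\[
\|T^{qk}p-p\|^2=t\|T^{qk}p-x\|^2+(1-t)\|T^{qk}p-y\|^2-t(1-t)\|x-y\|^2
\le\varepsilon_{qk}.
\]
Also $\limsup_k\|T^{qk}p-p\|\le2\dist(p,K_q)$ for every $p\in C$. By (a),
$K_q$ is convex and closed. The set $K$ is the closure of the increasing
union of the $K_{k!}$.

(c) For $x,y\in K_q$, taking $j=qk+1\to\infty$ in (\ref{eps}) gives
$\|Tx-Ty\|\le\|x-y\|$. Since $T^q=I$ on $K_q$, the mapping $T$ is an
isometric bijection of $K_q$. It fixes $0$, so it preserves inner products
on $\bigcup K_q$ and extends to an orthogonal operator $W$ on $H_0$. By
demicontinuity, $T=W$ on $K$.
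\end{proof}

We next consider weighted means of orbits. Fix a free ultrafilter $\UU$ on
$\mathbb N$, a bounded sequence $\{u_i\}\subset C$, and finitely supported
probability vectors $c_i$ on $\{0,1,2,\dots\}$ with $\|c_i\|_\infty\to0$.
Put $\xi_i(t)=T^tu_i$ for $t\ge0$ and $\xi_i(t)=u_i$ for $t<0$. Let
$R\ge\sup_{i,t}\|\xi_i(t)\|$, and define the weak limits
\[
w_k=\lim_{i\to\UU}\sum_tc_i(t)\xi_i(t+k)\in C,\quad k\in\mathbb Z.
\]

\begin{lemma}\label{spec}
There is a unique finite positive measure $\sigma$ on the unit circle
$\mathbb T$ such that
\begin{equation}\label{sigma}
\lim_{i\to\UU}\sum_tc_i(t)\langle\xi_i(t+k),\xi_i(t+l)\rangle
=\int_{\mathbb T}\lambda^{k-l}\,d\sigma(\lambda),\quad k,l\in\mathbb Z.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(t)$ be either $\|\xi_i(t)\|^2$ or $\|\xi_i(t+h)-\xi_i(t)\|^2$, with
$h\ge0$. Then $0\le f\le4R^2$, and $f(t+j)\le f(t)+\varepsilon_j$ for
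$t,j\ge0$. Put $\bar f(t)=\min_{0\le s\le t}f(s)$. For $t\ge N$, both $f(t)$
and $f(t+1)$ lie between $\bar f(t+1)$ and $\bar f(t-N)+\varepsilon_N$. The
nonnegative numbers $\bar f(t-N)-\bar f(t+1)$, $t\ge N$, have sum at most
$4R^2(N+1)$. Therefore
\[
\sum_tc_i(t)|f(t+k+1)-f(t+k)|
\le\varepsilon_N+4R^2(2N+|k|+1)\|c_i\|_\infty .
\]
Let $i\to\infty$ and then $N\to\infty$. By polarization, the left side of
(\ref{sigma}) depends only on $k-l$. It is a symmetric positive semidefinite
kernel, so Herglotz's theorem applies.
\end{proof}

\begin{lemma}\label{key}
\textup{(a)} Suppose that each $c_i$ is supported in one residue class
modulo $q$, which may depend on $i$. Let $\Lambda\subset\mathbb T$ be a
Borel set such that
\begin{equation}\label{cancel}
\lim_{i\to\infty}\max_J\Big|\sum_{t\in J}c_i(t)\lambda^t\Big|=0,
\quad\forall\lambda\in\mathbb T\setminus\Lambda,
\end{equation}
where $J$ runs over intervals. Then
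\[
\dist(w_0,K_q)^4\le R^2\,\sigma(\{\lambda\in\Lambda:\lambda^q\ne1\}).
\]

\textup{(b)} If $T$ is weakly asymptotically regular, then $w_0\in\Fix(T)$,
with no further assumption on the $c_i$.
\end{lemma}

\begin{proof}
We first prove an estimate common to both parts, taking $q=1$ in (b). Let
$E$ be the closed real span of the functions $\lambda^k$, $k\in\mathbb Z$,
in $L^2(\sigma)$. It is a real Hilbert space, on which multiplication by
$\lambda$ is an orthogonal operator $U$. For finitely many real $b_k$,
convexity and weak lower semicontinuity of $\|\cdot\|^2$ give
\[
\Big\|\sum_kb_kw_k\Big\|^2
\le\lim_{i\to\UU}\sum_tc_i(t)\Big\|\sum_kb_k\xi_i(t+k)\Big\|^2
=\Big\|\sum_kb_k\lambda^k\Big\|_E^2 .
\]
So there is a linear map $A:E\to H$ with $\|A\|\le1$ and $A\lambda^k=w_k$.
Let $\chi$ be the indicator function of $\{\lambda^q=1\}$. For
$j\in q\mathbb Z$, the means $N^{-1}\sum_{l=1}^N\lambda^{j\pm ql}$ converge
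to $\chi$ in $E$. Hence the corresponding means of the $w_{j\pm ql}$
converge strongly to $p:=A\chi$. In particular $p\in C$ and $\|p\|\le R$.

Let $y\in C$, $\|y\|\le R$, $j\ge0$ and $k\in\mathbb Z$. Apply (\ref{eps})
to $\xi_i(t+k)$ and $y$, average with $c_i$, and pass to the limit. The
terms with $t+k<0$ have vanishing weight, and the squared norms of the orbit
points cancel by Lemma \ref{spec}. We obtain
\begin{equation}\label{basic}
\|T^jy\|^2-2\langle T^jy,w_{k+j}\rangle
\le\|y\|^2-2\langle y,w_k\rangle+\varepsilon_j .
\end{equation}
Take $y=p$ and $j\in q\mathbb N$, and average over $k=q,2q,\dots$. This gives
$\|T^jp-p\|^2\le\varepsilon_j$, so $p\in K_q$ by Lemma \ref{per}. Next take
$y=p$ and $k=-j$, and average over $j=q,2q,\dots$. This gives
$\langle p,w_0-p\rangle\ge0$. Writing $v_k=w_k-p$, we therefore have
\begin{equation}\label{v0}
\|v_0\|^2\le\langle w_0,v_0\rangle .
\end{equation}

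Put $f_i(t)=\|\xi_i(t)-p\|^2$. Fix $N$. For large $i$, split the support of
$c_i$ into consecutive nonempty pieces $J_1,\dots,J_N$ whose masses differ
from $1/N$ by at most $\|c_i\|_\infty$. Let $t_l=\max J_l$ and
$t_0=\min J_1$. For $t\in J_l$, use (\ref{basic}) with $y=\xi_i(t)$, $k=0$,
$j=t_l-t$, and then (\ref{eps}) together with $p\in K_q$:
\begin{align*}
2\langle\xi_i(t),v_0\rangle
&\le2\langle\xi_i(t_l),v_{t_l-t}\rangle+f_i(t)-f_i(t_l)+\varepsilon_{t_l-t}\\
&\le2\langle\xi_i(t_l),v_{t_l-t}\rangle+f_i(t_{l-1})-f_i(t_l)
+\varepsilon_{t_l-t}+\varepsilon_{t-t_{l-1}} .
\end{align*}
Multiply by $c_i(t)$ and sum over $t$ and $l$. The $\varepsilon$ terms
contribute $o(1)$, because $\varepsilon_j\to0$ and $\|c_i\|_\infty\to0$. The
$f_i$ terms telescope up to $o(1)$ and contribute at most $4R^2/N+o(1)$. By
(\ref{v0}),
\begin{equation}\label{common}
\|v_0\|^2\le R\lim_{i\to\UU}\sum_{l=1}^N
\Big\|\sum_{t\in J_l}c_i(t)v_{t_l-t}\Big\|+\frac{2R^2}{N}.
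\end{equation}

(a) For $j\in q\mathbb Z$ we have $v_j=A(\lambda^j(1-\chi))$. Thus
\[
\Big\|\sum_{t\in J_l}c_i(t)v_{t_l-t}\Big\|^2
\le\int_{\{\lambda^q\ne1\}}\Big|\sum_{t\in J_l}c_i(t)\lambda^t\Big|^2d\sigma .
\]
By (\ref{cancel}) and dominated convergence, the upper limit of the right
side is at most $N^{-2}\sigma(\{\lambda\in\Lambda:\lambda^q\ne1\})$. Insert
this in (\ref{common}) and let $N\to\infty$. Since
$\dist(w_0,K_q)\le\|v_0\|$, the assertion follows.

(b) With $y=w_k$, inequality (\ref{basic}) reads
\[
\|T^jw_k-w_{k+j}\|^2\le\|w_{k+j}\|^2-\|w_k\|^2+\varepsilon_j .
\]
By choosing $k$ with $\|w_k\|$ close to $\limsup_{j\to+\infty}\|w_j\|$, we
can make the upper limit in $j$ of the left side arbitrarily small. Weak
asymptotic regularity at the points $w_k$ now gives
$w_{j+1}-w_j\rightharpoonup0$ as $j\to+\infty$.

Let $E_0=\{h\in E:U^{-j}h\rightharpoonup0\text{ as }j\to+\infty\}$. This
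closed subspace is invariant under $U$ and $U^{-1}$. Let $\zeta$ be the
orthogonal projection of the constant function $1$ onto $E_0$. Given
$x\in H$, put $h=(1-\chi)A^*x$. For each $k$,
\[
\langle U^{-j}h,\lambda^k(\lambda-1)\rangle
=\langle x,w_{j+k+1}-w_{j+k}\rangle\to0 .
\]
By von Neumann's ergodic theorem, the functions $\lambda^k(\lambda-1)$ span
a dense subspace of $(1-\chi)E$, and $(1-\chi)E$ contains all $U^{-j}h$.
Hence $h\in E_0$, and
$\langle v_j,x\rangle=\langle U^j1,h\rangle=\langle U^j\zeta,h\rangle$.
Since $\|h\|\le\|x\|$, we get, for every $j_0$,
\begin{align*}
\Big\|\sum_{t\in J_l}c_i(t)v_{t_l-t}\Big\|^2
&\le\Big\|\sum_{t\in J_l}c_i(t)U^{-t}\zeta\Big\|^2\\
&\le(2j_0+1)\|c_i\|_\infty\|\zeta\|^2
+\sup_{j>j_0}|\langle U^{-j}\zeta,\zeta\rangle| .
\end{align*}
As $\zeta\in E_0$, the limit in (\ref{common}) is zero. Letting $N\to\infty$
gives $w_0=p\in\Fix(T)$.
\end{proof}

\section{Main result}

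The following assumptions are in force throughout this section. The mapping
$T:C\to C$ is demicontinuous, satisfies (\ref{near}), and has a fixed point.
The mapping $S:C\to C$ is nonexpansive, $V:C\to H$ is $\gamma$-Lipschitzian,
and $F:C\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone. The
constants $\mu>0$ and $\rho\ge0$ satisfy
\[
\kappa:=\mu\eta-\rho\gamma>0 .
\]
Finally, $x_1\in C$, $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$. In the proofs
we translate so that $0\in\Fix(T)$. As before, $K$ is the closure of the set
of periodic points of $T$.

A Lipschitzian strongly monotone operator $B$ on a nonempty closed convex
set $D$ has exactly one solution of its variational inequality, because
$P_D(I-tB)$ is a contraction for small $t>0$. By Lemma \ref{per}, problem
(\ref{vi}) therefore has a unique solution $x^*$.

\begin{theorem}\label{main}
Let $\{x_n\}$ be generated by \textup{(\ref{ko})}, and suppose that
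\begin{enumerate}
\item[(i)] $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
\item[(ii)] $a_n/\alpha_n\to0$ and $\beta_n/\alpha_n\to\tau\in[0,\infty)$;
\item[(iii)] $\alpha_{n+1}/\alpha_n\to1$ or
$\sum_n|\alpha_{n+1}-\alpha_n|<\infty$.
\end{enumerate}
Put $s_n=n(n-1)/2$ and, for $z\in K$,
\[
g_n(z)=\mu FT^{s_n}z-\rho VT^{s_{n-1}}z+\tau(I-S)T^{s_n}z .
\]
Then there is exactly one $z\in K$ such that
\begin{equation}\label{avi}
\lim_{N\to\infty}\frac1N\sum_{n=1}^N
\langle g_n(z),T^{s_n}w-T^{s_n}z\rangle\ge0,\quad\forall w\in K,
\end{equation}
and for this point $\|x_n-T^{s_n}z\|\to0$.
\end{theorem}

\begin{proof}
There are five steps. For later use, Steps 2 and 3 are carried out for the
more general scheme
\begin{equation}\label{gen}
\left\{\begin{array}{l}
y_n=\beta_nSx_n+(1-\beta_n)x_n,\\
x_{n+1}=P_C\left[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T^{m_n}y_n\right],
\end{array}\right.
\end{equation}
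with positive integers $m_n$. There $s_n=m_1+\dots+m_{n-1}$, and (ii) is
read with $a_{m_n}$ in place of $a_n$. In these two steps (iii) is used only
where it is mentioned.

\textbf{Step 1.} \emph{Problem \textup{(\ref{avi})} has a unique solution.}
Call a sequence limit periodic if it is a uniform limit of periodic
sequences. Such a sequence has a Ces\`{a}ro limit, which coincides with its
value under any shift invariant mean. The identity
\begin{equation}\label{tri}
s_{n+h}=s_n+s_h+nh
\end{equation}
shows that $s_{n+2q}\equiv s_n\pmod q$. Hence $\{W^{\pm s_n}v\}$ is limit
periodic for $v\in H_0$. Since $F,V,S$ are Lipschitzian, $\{g_n(z)\}$ is
limit periodic for $z\in K$. A periodic sequence takes finitely many values,
so $\{W^{-s_n}P_{H_0}g_n(z)\}$ is limit periodic too. Let $\bar Gz$ be its
Ces\`{a}ro limit. The left side of (\ref{avi}) is
$\langle\bar Gz,w-z\rangle$. As $T$ is isometric on $K$ and $I-S$ is
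monotone, $\bar G$ is Lipschitzian and
\[
\langle g_n(z)-g_n(w),T^{s_n}z-T^{s_n}w\rangle\ge\kappa\|z-w\|^2 .
\]
So $\bar G$ is strongly monotone, and the claim follows.

\textbf{Step 2.} \emph{Boundedness and a recursive inequality.}
The mapping $I-\alpha\mu F$ has Lipschitz constant at most
\[
(1-2\alpha\mu\eta+\alpha^2\mu^2L^2)^{1/2}
\le1-\alpha\mu\eta+\tfrac12\alpha^2\mu^2L^2 .
\]
Also $\|y_n\|\le\|x_n\|+\beta_n\|S0\|$. Thus (\ref{near}) and (ii) give
\[
\|x_{n+1}\|\le(1-\kappa\alpha_n+o(\alpha_n))\|x_n\|+O(\alpha_n),
\]
with error terms independent of $x_n$. By induction $\{x_n\}$ is bounded.
Fix $R\ge\sup_{n\ge1,\,t\ge0}\|T^tx_n\|$ and put $\hat y_n=T^{m_n}y_n$. Then
$\|y_n-x_n\|$ and $\|x_{n+1}-\hat y_n\|$ are $O(\alpha_n)$, so
\begin{equation}\label{pseudo}
\|x_{n+1}-T^{m_n}x_n\|=O(\alpha_n).
\end{equation}

Let $z$ be any point of $K$. Put $z_n=T^{s_n}z$, $d_n=\|x_n-z_n\|$ and
$\hat d_n=\|\hat y_n-z_{n+1}\|$. By (\ref{near}), (ii) and the monotonicity
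of $I-S$,
\[
\hat d_n^{\,2}\le\|y_n-z_n\|^2+o(\alpha_n)
\le d_n^2-2\tau\alpha_n\langle(I-S)z_n,x_n-z_n\rangle+o(\alpha_n).
\]
Since $P_C$ is nonexpansive and fixes $z_{n+1}$,
\begin{align*}
d_{n+1}^2
&\le\hat d_n^{\,2}
+2\alpha_n\langle\rho Vx_n-\mu F\hat y_n,\hat y_n-z_{n+1}\rangle
+O(\alpha_n^2)\\
&\le(1-2\mu\eta\alpha_n)\hat d_n^{\,2}
+\rho\gamma\alpha_n(d_n^2+\hat d_n^{\,2})\\
&\qquad-2\alpha_n\langle\mu Fz_{n+1}-\rho Vz_n,x_{n+1}-z_{n+1}\rangle
+O(\alpha_n^2).
\end{align*}
Together these estimates yield
\begin{equation}\label{rec}
d_{n+1}^2\le(1-2\kappa\alpha_n)d_n^2-2\alpha_n\phi_n+o(\alpha_n),
\end{equation}
where $\{\phi_n\}$ is the bounded sequence
\[
\phi_n=\langle\mu Fz_{n+1}-\rho Vz_n,x_{n+1}-z_{n+1}\rangle
+\tau\langle(I-S)z_n,x_n-z_n\rangle .
\]

\textbf{Step 3.} \emph{Reduction to means over blocks.}
Let $\delta_n=\sup_{j\ge n}\alpha_j$. If
$\sum|\alpha_{j+1}-\alpha_j|<\infty$, add
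$\sum_{j\ge n}|\alpha_{j+1}-\alpha_j|$ to $\delta_n$. Put $n_1=1$, and let
$n_{i+1}$ be the least integer with
\[
\Delta_i:=\sum_{n_i\le n<n_{i+1}}\alpha_n\ge\sqrt{\delta_{n_i}} .
\]
Set $b_i(n)=\alpha_n/\Delta_i$ for $n_i\le n<n_{i+1}$, and $b_i(n)=0$
otherwise. Then $\Delta_i\to0$, $\sum\Delta_i=\infty$ and
$\|b_i\|_\infty\to0$. For a free ultrafilter $\UU$ and a bounded sequence
$\{f_n\}$, define
\[
\M f_n=\lim_{i\to\UU}\sum_nb_i(n)f_n ,
\]
the limit being weak for vectors. We claim that
\begin{equation}\label{crit}
\text{if $\M\phi_n\ge0$ for every $\UU$, then $d_n\to0$.}
\end{equation}
The hypothesis says that $\liminf_i\sum_nb_i(n)\phi_n\ge0$. Iterate
(\ref{rec}) over the $i$th block, for large $i$. Every partial product of
the factors $1-2\kappa\alpha_n$ is $1-O(\Delta_i)$, and the full product is
at most $1-\kappa\Delta_i$. Hence
\[
d_{n_{i+1}}^2\le(1-\kappa\Delta_i)d_{n_i}^2
-2\Delta_i\sum_nb_i(n)\phi_n+o(\Delta_i).
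\]
Lemma \ref{xu} gives $d_{n_i}\to0$. Inside the block we have
$d_n^2\le d_{n_i}^2+O(\Delta_i)$, which proves (\ref{crit}).

We record three more properties of the blocks. First, put $u_i=x_{n_i}$.
Induction with (\ref{pseudo}), (\ref{near}) and (ii) gives
\begin{equation}\label{shadow}
\max_{n_i\le n\le n_{i+1}}\|x_n-T^{s_n-s_{n_i}}u_i\|=O(\Delta_i).
\end{equation}
Second, for $y\in K$ the bounded sequence $f_n=\|x_n-T^{s_n}y\|^2$ satisfies
$f_{n+1}\le f_n+O(\alpha_n)$, by (\ref{rec}). Its total variation on a block
is therefore bounded independently of $i$, and so $\M|f_{n+1}-f_n|=0$.
Subtracting the case $y=0$ and using $\|T^{s_n}y\|=\|y\|$, we find
\begin{equation}\label{slow}
\M\big|\langle x_{n+1},T^{s_{n+1}}y\rangle-\langle x_n,T^{s_n}y\rangle\big|=0,
\quad\forall y\in K.
\end{equation}
Third, assume (iii). Then $\sum_n|b_i(n+1)-b_i(n)|\to0$, so $\M$ is shift
invariant. The total variation of $b_i1_J$ also tends to zero, uniformly
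over intervals $J$. For fixed $N$, replacing a bounded sequence $f_n$ by
$N^{-1}\sum_{h=1}^Nf_{n+h}$ thus changes $\sum_{n\in J}b_i(n)f_n$ by $o(1)$,
uniformly in $J$. Consequently, under (iii),
\begin{equation}\label{an}
\max_J\Big|\sum_{n\in J}b_i(n)f_n\Big|\to0
\quad\text{for every almost null }\{f_n\}.
\end{equation}

\textbf{Step 4.} \emph{Means over residue classes are close to periodic
points.} We return to $m_n=n$ and fix $\UU$. Let $q\ge1$ and $Q=2q$. For
$1\le r\le Q$, let $1_r(n)$ be the indicator of $n\equiv r\pmod Q$, and put
\[
\bar x_r=Q\,\M(1_r(n)x_n),\qquad D_r=\dist(\bar x_r,K_q).
\]
By (\ref{an}), $\sum_nb_i(n)1_r(n)\to1/Q$. For large $i$, let $c_i$ be the
probability vector whose mass at $s_n-s_{n_i}$ is proportional to
$b_i(n)1_r(n)$. Then $\|c_i\|_\infty\to0$, and $c_i$ is supported in one
residue class modulo $q$. By (\ref{shadow}), the associated point $w_0$ is
$\bar x_r$. Denote the associated measure by $\sigma_r$.

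Let $\Lambda$ be the set of roots of unity. If
$\lambda=e(\theta)\notin\Lambda$, then
\[
1_r(n)\lambda^{s_n}=\frac1Q\sum_{k=1}^Q
e\Big(\frac{k(n-r)}Q+\frac{\theta n(n-1)}2\Big)
\]
is almost null by Lemma \ref{weyl}. So (\ref{an}) gives (\ref{cancel}), and
Lemma \ref{key}(a) applies for each $r$. By (\ref{sigma}), the measure
$\sigma=Q^{-1}\sum_r\sigma_r$ is the one associated with the vectors that
put mass $b_i(n)$ at $s_n-s_{n_i}$. In particular, $\sigma$ does not depend
on $q$. We obtain
\begin{equation}\label{D}
\Big(\frac1Q\sum_{r=1}^QD_r\Big)^4\le\frac1Q\sum_{r=1}^QD_r^4
\le R^2\sigma(\{\lambda\in\Lambda:\lambda^q\ne1\}).
\end{equation}
Along $q=k!$ the sets on the right decrease to the empty set, so the right
side tends to zero.

\textbf{Step 5.} \emph{Convergence.}
Let $z$ be the solution of (\ref{avi}), and write $g_n=g_n(z)$. By
(\ref{slow}) and shift invariance, $\langle\bar x_r,W^{s_r}y\rangle$ is
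independent of $r$ for $y\in K_q$, and hence for $y$ in the linear span of
$K_q$. Write $P_{K_q}\bar x_r=W^{s_r}p_r$, where $p_r\in K_q$ and
$\|p_r\|\le R$. For $y=p_r-p_{r'}$ we get
\[
\|y\|^2=\langle W^{s_r}p_r-\bar x_r,W^{s_r}y\rangle
-\langle W^{s_{r'}}p_{r'}-\bar x_{r'},W^{s_{r'}}y\rangle
\le(D_r+D_{r'})\|y\| .
\]
Choose $r'$ with $D_{r'}$ minimal and set $w=p_{r'}$. Then
$\|\bar x_r-T^{s_r}w\|\le3D_r$ for all $r$. Shift invariance gives
\[
\M\phi_n=\M\langle g_n,x_n-z_n\rangle
=\M\langle g_n,x_n-T^{s_n}w\rangle+\M\langle g_n,T^{s_n}w-z_n\rangle .
\]
The last sequence is limit periodic, so its mean is nonnegative by
(\ref{avi}). Put $\omega_q=\sup\{\|g_n-g_{n'}\|:n\equiv n'\pmod Q\}$.
Splitting the other mean into residue classes, we obtain
\[
\M\phi_n\ge\frac1Q\sum_{r=1}^Q\langle g_r,\bar x_r-T^{s_r}w\rangle-2R\omega_q
\ge-\frac{3\sup_n\|g_n\|}{Q}\sum_{r=1}^QD_r-2R\omega_q .
\]
Let $q=k!\to\infty$. Then $\omega_q\to0$, since $\{g_n\}$ is limit periodic,
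and (\ref{D}) gives $\M\phi_n\ge0$. As $\UU$ was arbitrary, (\ref{crit})
yields $\|x_n-T^{s_n}z\|\to0$.
\end{proof}

We can now identify the mappings for which (\ref{ko}) solves (\ref{vi}).

\begin{theorem}\label{odd}
Fix $T$ and a sequence $\{\alpha_n\}$ satisfying \textup{(i)},
\textup{(iii)} and $a_n/\alpha_n\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Fix(T^q)=\Fix(T)$ for every odd $q$.
\item[(b)] For all $S,V,F,\mu,\rho,x_1$ as above and all $\{\beta_n\}$ with
$\beta_n/\alpha_n\to\tau<\infty$, the sequence \textup{(\ref{ko})} converges
strongly to the solution $x^*$ of \textup{(\ref{vi})}.
\item[(c)] For every $u\in C$, the sequence
\begin{equation}\label{halp}
x_{n+1}=\alpha_nu+(1-\alpha_n)T^nx_n
\end{equation}
converges weakly for some $x_1\in C$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a root of unity $\lambda$ of order $d$, let $\Gamma(\lambda)$ be the
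mean of the periodic sequence $\{\lambda^{s_n}\}$. If $d$ is even,
(\ref{tri}) gives $\lambda^{s_{n+d}}=-\lambda^{s_n}$, so
$\Gamma(\lambda)=0$. If $d$ is odd, the sequence has period $d$, and the
usual computation of a Gauss sum gives
\[
|\Gamma(\lambda)|^2=\frac1{d^2}\sum_{h=0}^{d-1}\lambda^{s_h}
\sum_{n=0}^{d-1}\lambda^{nh}=\frac1d .
\]
In the complexification of $H_0$, each $w\in K_q$ decomposes as
$w=\sum_{\lambda^q=1}w_\lambda$ with $Ww_\lambda=\lambda w_\lambda$.

(a)$\Rightarrow$(b). Let $w\in K_q$. The mean $\bar w$ of $\{T^{s_n}w\}$
lies in $K_q$ and equals $\sum\Gamma(\lambda)w_\lambda$. Only eigenvalues of
odd order occur in this sum. So $T^{q'}\bar w=\bar w$, where $q'$ is the odd
part of $q$, and $\bar w\in\Fix(T)$ by (a). Since $g_n(x^*)=Gx^*$, the left
side of (\ref{avi}) at $z=x^*$ is $\langle Gx^*,\bar w-x^*\rangle\ge0$. By
continuity, (\ref{avi}) holds for all $w\in K$. Thus $z=x^*$, and Theorem
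\ref{main} gives (b).

(b)$\Rightarrow$(c). Take $F=I$, $V\equiv u$, $\mu=\rho=1$ and $\beta_n=0$.

(c)$\Rightarrow$(a). Let $u\in K_q$ with $q$ odd, and take the same data.
Then $\bar Gy=y-z$, where
\[
z=\frac1q\sum_{n=1}^qW^{-s_n}u
=\sum_{\lambda^q=1}\overline{\Gamma(\lambda)}\,u_\lambda\in K_q .
\]
By Theorem \ref{main} and (c), the periodic sequence $\{T^{s_n}z\}$
converges weakly, so it is constant. As $s_1=0$ and $s_2=1$, we get $Tz=z$.
None of the numbers $\Gamma(\lambda)$ here vanishes. Hence $u_\lambda=0$ for
$\lambda\ne1$, that is, $Tu=u$.
\end{proof}

For example, let $T$ be the rotation of the plane through $2\pi\theta$, with
$0<\theta<1$. Condition (\ref{ar}) always fails. Nevertheless (\ref{ko})
converges for all data, unless $\theta$ is a fraction with odd denominator.

The next theorem treats the scheme (\ref{gen}). Its first part dispenses
with (iii), and its second part with the restriction on periodic points.

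\begin{theorem}\label{var}
Let $\{x_n\}$ be generated by \textup{(\ref{gen})}. Assume \textup{(i)},
$a_{m_n}/\alpha_n\to0$ and $\beta_n/\alpha_n\to\tau<\infty$. Then
$x_n\to x^*$ in each of the following cases.
\begin{enumerate}
\item[(a)] $T$ is weakly asymptotically regular.
\item[(b)] Condition \textup{(iii)} holds and, for some irrational
$\vartheta\in(0,1)$,
\[
m_n=n+\lfloor(n+1)\vartheta\rfloor-\lfloor n\vartheta\rfloor\in\{n,n+1\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Use Steps 2 and 3 with $z=x^*$. Fix $\UU$, and put $\bar x=\M x_n$ and
$\bar x'=\M x_{n+1}$. It suffices to show that $\bar x=\bar x'\in\Fix(T)$,
for then $\M\phi_n=\langle Gx^*,\bar x-x^*\rangle\ge0$ and (\ref{crit})
applies.

(a) Apply Lemma \ref{key}(b) twice, placing the mass $b_i(n)$ first at
$s_n-s_{n_i}$ and then at $s_{n+1}-s_{n_i}$. By (\ref{shadow}), both
$\bar x$ and $\bar x'$ lie in $\Fix(T)$. By (\ref{slow}), $\bar x'-\bar x$
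is orthogonal to every fixed point. Hence $\bar x'=\bar x$.

(b) Here $\bar x'=\bar x$ by shift invariance, and
$s_n=n(n-1)/2+\lfloor n\vartheta\rfloor$. Let $\lambda=e(\theta)$ with
$0<\theta<1$. We remove the integer part by a standard device. Write
\[
\lambda^{s_n}=e\big(\theta n(n-1)/2+\theta\vartheta n\big)\,h(n\vartheta),
\qquad h(t)=e\big(-\theta(t-\lfloor t\rfloor)\big).
\]
The function $h$ is $1$-periodic and Riemann integrable. Given $\epsilon>0$,
there are therefore trigonometric polynomials $h_1,h_2$ with
$|h-h_1|\le h_2$ and $\int_0^1h_2<\epsilon$. For each $k\in\mathbb Z$, the
polynomial $\theta n(n-1)/2+(\theta+k)\vartheta n$ has an irrational
coefficient: the quadratic one if $\theta$ is irrational, and the linear one
otherwise. By Lemma \ref{weyl}, replacing $h$ by $h_1$ produces an almost
null sequence. By the same lemma, $\{h_2(n\vartheta)-\int_0^1h_2\}$ is
almost null. Since $\epsilon$ is arbitrary, $\{\lambda^{s_n}\}$ is almost
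null. Now (\ref{an}), (\ref{shadow}) and Lemma \ref{key}(a), with $q=1$ and
$\Lambda=\{1\}$, give $\bar x\in\Fix(T)$.
\end{proof}

\begin{remark}
The condition $a_n=o(\alpha_n)$ cannot be relaxed to $a_n=O(\alpha_n)$, even
under a uniform version of (\ref{ar}). Let $C=H=\mathbb R^2$ and
$h(s)=4s/(4+s)$, whose iterates are $h^n(s)=4s/(4+ns)$. Define
\[
T(s,t)=\begin{cases}(s,0),&s\le0,\\
\big(h(s+3\min\{s,|t|\}),0\big),&s\ge0.\end{cases}
\]
Then $T$ is continuous, $\Fix(T)=(-\infty,0]\times\{0\}$, and
$T^nx-P_{\Fix(T)}x\in[0,4/n]\times\{0\}$. So $T$ is nearly nonexpansive with
$a_n=4/n$, and $\|T^{n+1}x-T^nx\|\le4/n^2$ for all $x$. In (\ref{halp}) take
$\alpha_n=1/(n+1)$, $u=(-1,1)$ and $x_1=(1,1)$. If $x_n=(r_n,1/n)$ with
$r_n\ge1/n$, then $T^nx_n\in[2/n,4/n]\times\{0\}$. Hence
$x_{n+1}=(r_{n+1},1/(n+1))$ with $1\le(n+1)r_{n+1}\le3$. Thus $x_n\to(0,0)$,
whereas $x^*=(-1,0)$.
\end{remark}

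\begin{remark}
Condition (iii) cannot be omitted from Theorems \ref{main} and \ref{odd}.
The mapping $T=-I$ on $\mathbb R$ satisfies condition (a) of Theorem
\ref{odd}. In (\ref{halp}) take $u=1$ and $\alpha_n=(2+\epsilon_n)/(n+2)$,
where $\epsilon_n=(-1)^{n(n+1)/2}$. The numbers
$v_n=(-1)^{n(n-1)/2}x_n-\frac12$ satisfy
$v_{n+1}=(1-\alpha_n)v_n+3\epsilon_n/(2n+4)$. The series
$r_n=\sum_{j\ge n}3\epsilon_j/(2j+4)$ converges by Dirichlet's test, and
\[
v_{n+1}+r_{n+1}=(1-\alpha_n)(v_n+r_n)+\alpha_nr_n .
\]
Lemma \ref{xu} gives $v_n\to0$. So $|x_n|\to\frac12$, whereas $x^*=0$.
\end{remark}

We close with two consequences for the methods recalled in the introduction.

\begin{corollary}\label{cor1}
Let $T$ be a demicontinuous, weakly asymptotically regular, nearly
nonexpansive mapping with a fixed point. Suppose that $\rho\gamma<\mu\eta$,
that \textup{(i)} holds, and that $a_n+\beta_n=o(\alpha_n)$. Then
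\textup{(\ref{ko})} converges strongly to the solution of
\textup{(\ref{vi})} with $\tau=0$. If $V=0$ and $F=I$, the limit is the
fixed point of least norm.
\end{corollary}

\begin{proof}
Apply Theorem \ref{var}(a) with $m_n=n$. For $V=0$ and $F=I$, inequality
(\ref{vi}) says that $x^*=P_{\Fix(T)}0$.
\end{proof}

This contains the main theorem of \cite{ko}. Indeed, (\ref{ar}) implies weak
asymptotic regularity, and the restriction
$\rho\gamma<1-\sqrt{1-\mu(2\eta-\mu L^2)}$ imposed there implies
$\rho\gamma<\mu\eta$, because $L\ge\eta$.

\begin{corollary}
Let $T:C\to C$ have a fixed point and satisfy
$\|T^nx-T^ny\|\le k_n\|x-y\|$ with $k_n\ge1$. Let $\{\alpha_n\}$ be
nonincreasing, satisfy \textup{(i)}, and let $k_n-1=o(\alpha_n)$. The
viscosity iteration
\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n
\]
converges strongly for every contraction $f:C\to C$ and every $x_1\in C$ if
and only if $\Fix(T^q)=\Fix(T)$ for all odd $q$. In that case its limit is
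the fixed point of $P_{\Fix(T)}f$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{odd} with $a_n=k_n-1$, $F=I$, $V=f$, $\mu=\rho=1$ and
$\beta_n=0$.
\end{proof}

\begin{remark}
The case $\beta_n/\alpha_n\to\infty$ is not treated here. Our proofs also
depend on the inner product, through Lemmas \ref{spec} and \ref{key}. We do
not know whether Theorem \ref{odd} has an analogue in uniformly convex and
uniformly smooth Banach spaces.
\end{remark}

\end{document}
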